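# The generic clustering algorithm is not quadratic on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müllner's "generic" algorithm is the method by which standard software performs hierarchical, agglomerative clustering with the "centroid" and "median" schemes. Its run-time on $N$ points is $O(N^3)$, and it is recommended because it showed quadratic behavior on samples from Gaussian mixtures. We prove that the cubic bound cannot be improved, not even for such samples. Our results are: (1) On Gaussian mixtures with $k\le N$ modes and moderately spread random centers, the median scheme takes time $\Omega(kN^2)$, already in logarithmic dimension. In higher dimension, the centroid scheme is also cubic for $k=N$. (2) On a single standard Gaussian, the median scheme takes time $\Omega(N^{2.27})$ once the dimension grows faster than $\log N$. (3) In dimension $D$, the worst-case number of repeated nearest-neighbor searches is of order $N\min\{N,2^{\Theta(D)}\}$, so logarithmic dimension is necessary for these effects.

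## 1 Introduction

An agglomerative clustering scheme repeatedly joins the two closest clusters. For five of the seven common schemes, Müllner (2011) recommends algorithms with a guaranteed run-time of $\Theta(N^2)$. For the other two, "centroid" and "median", he introduces the *generic algorithm*. It refines the nearest-neighbor lists of Anderberg (1973) by postponing each search for as long as possible, and it is used in fastcluster (Müllner, 2013) and SciPy.

Müllner proves the upper bound $O(N^3)$ and leaves open whether it is attained. His recommendation rests on tests with Gaussian mixtures, which have unit covariance, Gaussian centers, and $1$, $5$ or about $\sqrt N$ modes. Anderberg's algorithm was cubic in these tests and the generic algorithm quadratic. He concludes that the postponement removes the bad behavior on random input (Müllner, 2011, §3, §4.2).

We show that this conclusion fails asymptotically. This paper contributes the following:

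- We prove that the generic algorithm can be cubic on this family of distributions, for both schemes. With $\sqrt N$ modes, the median scheme needs time $\Omega(N^{5/2})$ (Theorem 3).
- We prove that no cluster structure is needed for a polynomial slowdown. On pure Gaussian noise, the median scheme needs time $\Omega(N^{2.27})$ (Theorem 4).
- We show that $O(5^DN)$ searches suffice for every input in $\mathbb R^D$, and that exponential dependence on $D$ is unavoidable (Theorem 8). Anderberg's algorithm, in contrast, can be cubic on the real line (Example 10).

We know of no published superquadratic lower bound for the generic algorithm. Our bounds concern this algorithm and not the clustering problem, which Eppstein (2000) solves in time $O(N^2)$. They are asymptotic, so they do not contradict Müllner's timings for $N\le20000$ and $D\le200$.

The starting point of the proofs is that a high-dimensional sample is close to a regular simplex (Hall et al., 2005). Borysov et al. (2014) studied dendrograms in this regime. The run-time on a single Gaussian, however, is decided by rare deviations from the simplex.

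Section 2 fixes the setting. Section 3 is the core of the paper and treats random input. Section 4 treats the worst case, Section 5 compares other algorithms, and Section 6 concludes.

## 2 Data sets and the generic algorithm

### 2.1 Input data

The input is a list of distinct points $X_0,\dots,X_{N-1}\in\mathbb R^D$, given by their Euclidean distances. Arithmetic is exact.

Every node (cluster) has a center, and the distance between nodes is the distance between their centers. In formulas we identify a node with its center. The center of a merged node is the size-weighted mean of the two old centers in the centroid scheme, and their midpoint in the median scheme. Iteration $t=1,\dots,N-1$ merges a closest pair, at distance $\delta_t$. A node is *active* in an iteration if it exists when the iteration begins.

**Definition.** A sample from the *Gaussian mixture with $k$ modes and spread $\tau$* is generated as follows. Draw centers $\mu_1,\dots,\mu_k$ from $\mathcal N(0,\tau^2I_D)$. Each point is a uniformly chosen center plus a standard Gaussian vector. All choices are independent.

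Müllner does not report the spread in his tests. We write "w.h.p." for a probability which tends to $1$ as $N\to\infty$. For independent standard Gaussian vectors $g,g'$ and $0<\varepsilon<1$, we have

$$
P\big(\big||g|^2-D\big|>\varepsilon D\big)\le2e^{-\varepsilon^2D/8},\qquad P\big(|\langle g,g'\rangle|>\varepsilon D\big)\le4e^{-\varepsilon^2D/8}.\tag{1}
$$

The first bound is in Wainwright (2019, Example 2.11). The second follows by applying it to $(g\pm g')/\sqrt2$.

### 2.2 The generic algorithm

Figure 1 restates the algorithm of Müllner (2011, §3.1). The *index* of a node is the largest index of its points. To *scan* for $x$ means to inspect all existing nodes of higher index, and to store the nearest one in $\mathit{nn}[x]$ and its distance in $\mathit{key}[x]$. The key is $\infty$ if there is no such node.

**Figure 1.** The generic algorithm.

```
1  Scan for every node.
2  for t = 1, ..., N-1:
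3      x <- node with the least key
4      while key[x] != |x - nn[x]|:
5          Scan for x.                           (a "recalculation")
6          x <- node with the least key
7      Merge x and nn[x] into a new node w.
8      Redirect all pointers to the two merged nodes to w.
9      for every y of lower index than w with |y - w| < key[y]:
10         nn[y] <- w;  key[y] <- |y - w|
11     Scan for w.
```

In lines 3 to 7, $\mathit{key}[x]$ is a lower bound for the distance from $x$ to every active node of higher index. Hence the least key is at most $\delta_t$, with equality in line 7.

Let $R$ be the number of recalculations and $T$ the run-time. Always $T=\Omega(N^2)$. With a suitable priority queue, $T=O(N^2+NR)$; a binary heap adds at most $O(N^2\log N)$ (Müllner, 2011, §4.1).

### 2.3 Forced recalculations

All our lower bounds exploit that a key remembers a close encounter after the other node has moved away.

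**Lemma 1.** *Let $x$ be active in the iterations $s<t$. Suppose that a node $y$ of higher index is active in iteration $s$ and that $|x-y|<\delta_t$. Then $x$ is recalculated in one of the iterations $s+1,\dots,t$.*

*Proof.* In line 7 of iteration $s$, we have $\mathit{key}[x]\le|x-y|<\delta_t$. In line 7 of iteration $t$, all keys are at least $\delta_t$. Only a recalculation raises the key of an existing node. ∎

Call a clustering a *caterpillar* if each merge after the first joins the newest node with a singleton. We then list the points as $z_0,z_1,\dots,z_{N-1}$ in the order in which they are absorbed, with $z_0,z_1$ ordered by their first coordinates. Let $w_t$ be the node formed by $z_0,\dots,z_{t-1}$, so that $\delta_t=|z_t-w_t|$.

The center $w_t$ is a convex combination of these points. Let $q_t$ be the sum of its squared coefficients. Then $q_t=1/t$ in the centroid scheme and $q_t=\frac13+\frac23\,4^{1-t}$ in the median scheme. In both cases, $q_t\le\frac12$ for $t\ge2$.

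**Definition.** Fix $0<\theta<\frac12$, and call the points $z_i$ with $i>(1-\theta)N$ *late*. A *$\theta$-flush* is an interval $(s,t]$ with $\theta N\le s<t\le(1-\theta)N$ such that at least half of the late points $x$ satisfy $\min_{s\le r<t}|x-w_r|<\delta_t$.

**Lemma 2.** *Fix $\theta$. For a sample from a Gaussian or a Gaussian mixture, the following holds w.h.p. If the clustering is a caterpillar with $m$ disjoint $\theta$-flushes, then $T=\Omega(mN^2)$.*

*Proof.* Almost surely there are no ties, so the merges depend only on the unordered point set. Given this set, the indices are a uniformly random permutation. Call an index *high* if it is at least $0.8N$. W.h.p., one of the first $\lfloor\theta N\rfloor$ absorbed points has a high index, and the fraction of late points with a high index is between $\frac1{10}$ and $\frac14$.

Then $w_r$ has a high index for all $r\ge\theta N$. By Lemma 1, each flush contains recalculations of at least a quarter of the late points, none of them with a high index. Each of these recalculations inspects all late points with a high index. ∎

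## 3 Performance on random input

### 3.1 Gaussian mixtures

**Theorem 3.** *Fix $0<\tau<\frac12$. There is a constant $C$ such that the following holds w.h.p. for the Gaussian mixture with $k$ modes and spread $\tau$.*

*(a) In the median scheme, $T=\Omega(kN^2)$ if $1\le k\le N$ and $D\ge C\ln N$.*

*(b) In the centroid scheme, $T=\Theta(N^3)$ if $k=N$ and $D\ge N^5$.*

*Proof.* **First step: the order of the merges.** Apply (1) with $\varepsilon=5\sqrt{\ln N/D}$ to the at most $2N$ standard Gaussian vectors which generate the sample. W.h.p., every $\langle X_i,X_j\rangle/D$ is within $(1+\tau)^2\varepsilon$ of its *nominal value*

$$\mathbf 1[i=j]+\tau^2\,\mathbf 1[X_i,X_j\text{ have the same mode}].$$

Hence all squared norms and squared distances of convex combinations, divided by $D$, are within $\eta:=9\varepsilon$ of their nominal values. In (a), we make $\eta$ as small as needed by the choice of $C$. In (b), $\eta=o(N^{-2})$.

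The nominal squared distance between two points is $2$ within a mode and $2+2\tau^2$ otherwise. W.h.p. some mode has two points, so the first merge happens within a mode.

Suppose that $w_t$ has been formed, $t\ge2$. Let $\Lambda_\nu$ be the total coefficient of mode $\nu$ in $w_t$, and put $p_t=\sum_\nu\Lambda_\nu^2\le1$. The nominal squared distance from $w_t$ to a remaining point of mode $\nu$ is

$$1+q_t+\tau^2(1+p_t-2\Lambda_\nu).\tag{2}$$

This is at most $\frac32+2\tau^2<2$. By induction, the clustering is a caterpillar.

The mode of $z_{t-1}$ has $\Lambda_\nu\ge\frac12$ in (a) and $\Lambda_\nu\ge1/N$ in (b). Its advantage $2\tau^2\Lambda_\nu$ over the untouched modes exceeds $2\eta$. By induction again, the modes are absorbed one at a time, each completely before the next is entered.

**Second step: the median scheme.** Call a mode *large* if it has at least $\max\{2,N/(2k)\}$ points. We claim that w.h.p. at least $k/5$ modes are large.

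For $k\le\sqrt N$, Chernoff's bound shows that all are. For $k>\sqrt N$, each mode is large with probability at least $\frac14$. Indeed, this probability is at least $1-2/e-o(1)$ if $N/k\le4$, and at least $1-e^{-N/(8k)}$ otherwise. These events are pairwise negatively correlated, since multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Chebyshev's inequality gives the claim.

Let a large mode consist of $z_{s-1},\dots,z_{t-1}$, where $N/40\le s<t\le39N/40$. At most $k/20+1$ large modes violate each of the two outer inequalities, so at least $k/10-2$ modes are of this kind.

The mode has coefficient $\frac12$ in $w_s$, so $p_s=(1+p_{s-1})/4\le\frac12$. It has coefficient at least $\frac34$ in $w_t$, so $p_t\ge\frac9{16}$. All points $z_i$ with $i\ge t$ belong to modes which are untouched by $w_t$. For them, (2) yields

$$\frac{\delta_t^2-|z_i-w_s|^2}{D}\ \ge\ \frac{\tau^2}{16}-(q_s-q_t)-2\eta\ >\ 0,$$

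since $q_s-q_t=o(1)$. Thus $(s,t]$ is a $\frac1{40}$-flush, and different modes give disjoint flushes. Lemma 2 proves (a) for $k>40$. For $k\le40$, the assertion is trivial.

**Third step: flushes in the centroid scheme.** Now $k=N$. The events that two given points share a mode are pairwise independent and have probability $1/N$. By Chebyshev's inequality, w.h.p. at most $N$ of them occur. Then the squared sizes of the modes sum to at most $3N$.

Put $Q_t=t^2(q_t+\tau^2p_t)=t+\tau^2\sum_\nu n_\nu(t)^2$, where $n_\nu(t)$ counts the points of mode $\nu$ in $w_t$. We have $Q_t\le2N$. For an untouched mode, (2) equals $1+\tau^2+Q_t/t^2$.

Let $m=\lceil18/\tau^2\rceil$. If $z_s$ is the last point of a mode of size $m$ and $s\ge N/3$, then

$$\frac{Q_{s+1}}{(s+1)^2}-\frac{Q_s}{s^2}=\frac{1+\tau^2(2m-1)-Q_s(2s+1)/s^2}{(s+1)^2}\ \ge\ \frac1{N^2}\ >\ 2\eta,$$

because $Q_s(2s+1)/s^2\le18$. So $(s,s+1]$ is a $\theta$-flush, provided that $\theta\le\frac13$ and $s+1\le(1-\theta)N$. It remains to find $\Omega(N)$ modes of size $m$ which are entered at times at least $N/3$. For a small constant $\theta$, at least half of them then give flushes, and Lemma 2 applies.

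**Fourth step: many modes of size $m$ come late.** Call a point $x$ *short* if $|x|^2\le(1+\tau^2)D$, and *long* if $|x|^2\ge(1+\tau^2)D+\sqrt D$. Call a mode *heavy* if it consists of exactly $m$ points and all are long.

By the central limit theorem, a point is short with probability $\frac12+o(1)$, and long with probability at least a constant $p>0$. The points of a mode are independent given its center. By Jensen's inequality, a mode of size $m$ is therefore heavy with probability at least $p^m$. The number of modes of size $m$ is w.h.p. $(1+o(1))N/(e\,m!)$, by the bounded differences inequality.

Given the assignment of points to modes, different modes are independent. So the numbers of short points and of heavy modes have conditional variance at most $3N$. Hence there are w.h.p. at least $N/3$ short points and $\Omega(N)$ heavy modes.

For each mode $\nu$, cluster the sample without this mode. Given the assignment, the at most $2N$ centers $v$ in that clustering are independent of each point $x$ of mode $\nu$. By a union bound, w.h.p. $|\langle v,x\rangle|\le|v|\ln N$ for all such $\nu,v,x$. As long as $\nu$ is untouched, that clustering performs the same merges as the true one. Since $|w_t|^2\le D(Q_t/t^2+\eta)\le3DN/t^2$, we obtain

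$$|x-w_t|^2=|w_t|^2+|x|^2+o(\sqrt D)$$

for all $t\ge N^{2/3}$ and all $x$ in modes untouched by $w_t$.

When a new mode is entered, all remaining points are of this kind. From time $N^{2/3}$ on, a heavy mode can therefore be entered only after all short points are gone. Hence all but $N^{2/3}+1$ heavy modes are entered at times at least $N/3$. ∎

### 3.2 A single Gaussian

**Theorem 4.** *Let the input consist of $N$ independent standard Gaussian vectors in $\mathbb R^D$, where $D/\ln N\to\infty$ and $D\le2^{N/2}$. In the median scheme, w.h.p. $T=\Omega(N^{2.27})$.*

The flushes now come from rare events. Occasionally the growing node absorbs an unusually long vector, and then the next merging distance is unusually large. We show that such a peak occurs in most periods of $N^{0.73}$ iterations. A period of this length also suffices for nearly every remaining point to have an encounter below the height of the peak.

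**Scales.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and put

$$U=\sqrt{2D\ln N},\qquad\kappa=U/D=o(1),\qquad b=2/\sqrt3,\qquad n=\lfloor3N/4\rfloor.$$

Note that $\kappa^2D=\kappa U=2\ln N$. Let $\mathcal O$ be the event that $|\langle X_i,X_j\rangle-D\,\mathbf 1[i=j]|\le5U$ for all $i,j$. By (1), it fails with probability $O(N^{-4})$. On $\mathcal O$, the clustering is a caterpillar, by (2) with $\tau=0$.

**The walk.** Conditioning on the closest pair would make the other points dependent. We therefore prescribe the indices of $z_0$ and $z_1$ and set $w_2=(z_0+z_1)/2$. For $t\ge2$, let $z_t$ be the unused point nearest to $w_t$, and set $\delta_t=|z_t-w_t|$ and $w_{t+1}=(w_t+z_t)/2$.

On $\mathcal O$, the clustering is one of these fewer than $N^2$ walks. Call an event *very likely* if it has probability $1-o(N^{-2})$. By Lemma 2, it suffices to show that a prescribed walk very likely has $\Omega(N^{0.27})$ disjoint $\frac14$-flushes.

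Let $\mathcal F_t$ be generated by the indices and positions of $z_0,\dots,z_{t-1}$, and let

$$K_t=\{x:\ |x-w_s|>\delta_s\text{ for all }2\le s<t\}.$$

Revealing the nearest of several independent points tells us about the others only that they are farther away. By induction, given $\mathcal F_t$, the $N-t$ unused points are independent with law $\gamma(\cdot\mid K_t)$.

In particular, $\gamma(K_{t+1})/\gamma(K_t)$ is conditionally distributed as the maximum of $N-t$ uniform variables on $[0,1]$. So $\gamma(K_{n+1})$ is distributed as the $(n-1)$-th largest of $N-2$ uniform variables. Very likely,

$$\gamma(K_{n+1})\ge\tfrac15.\tag{3}$$

The event $\mathcal O$ implies

$$\big|\langle w_s,w_t\rangle-2^{s-t}q_sD\big|\le5U\qquad(2\le s\le t\le n).\tag{4}$$

**Levels.** Define

$$\alpha(x)=\frac{|x|^2-D}U,\qquad\beta_t(x)=\frac{2\langle x,w_t\rangle}U,\qquad c_t=\frac{|w_t|^2-D/3}U.$$

Among the unused points, $z_t$ minimizes the *level*

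$$\ell_t(x):=\frac{|x-w_t|^2-4D/3}U=c_t+\alpha(x)-\beta_t(x).$$

For $N/5\le t\le n$, the assumption $D\le2^{N/2}$ gives $(q_t-\frac13)D=o(U)$. Then (4) implies $|c_t|\le6$.

**Definition.** Let $\xi=10^{-4}$ and $h=-\frac23b+0.1685$. A time $t$ is *regular* if $|\alpha(z_t)|$, $|\beta_t(z_t)-b|$ and $|c_t-b/3|$ are all at most $\xi$. It is a *peak* if $\ell_t(z_t)\ge h$.

The theorem rests on three statements, which are proved afterwards.

**Lemma 5.** *Fix $0<\sigma\le1$ and $\zeta>0$, and assume (4). For all sets $J$ of at least $N^\sigma/\ln N$ times in $[N/5,n]$, we have uniformly*
$$\gamma\{x:\ \beta_t(x)\le b\sqrt\sigma-\zeta\text{ for all }t\in J\}=o(1).$$

**Proposition 6.** *Very likely, all but $o(N)$ times in $[N/4,n]$ are regular.*

**Proposition 7.** *Let $G_t$ be the event that $t$ and $t+1$ are regular. For large $N$ and $N/4\le t<n$,*
$$P(t+1\text{ is a peak}\mid\mathcal F_t)\ \ge\ N^{-0.7295}\,P(G_t\cap\mathcal O\mid\mathcal F_t).$$

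*Proof of Theorem 4.* Let $S=\lceil N^{0.73}\rceil$. Choose $\Theta(N^{0.27})$ disjoint blocks of $2S$ consecutive times in $[N/4,n]$. A block is *good* if at most $S/8$ of its times are irregular. By Proposition 6, very likely at least half of the blocks are good. We show that very likely every good block contains a flush.

By Markov's inequality and a union bound, very likely $P(\mathcal O^c\mid\mathcal F_t)\le\frac14$ for all $t$. The further exceptional events below have probability $N^{-\omega(1)}$, so we may sum over all blocks.

**First step: a peak in the second half.** Choose $\lfloor S/2\rfloor$ disjoint pairs $(t,t+1)$ in the second half of a block. Sums over $t$ refer to these pairs. Both $G_t$ and the event that $t+1$ is a peak belong to $\mathcal F_{t+2}$.

By Azuma's inequality, except with probability $e^{-\Omega(S)}$,

$$\sum_tP(G_t\mid\mathcal F_t)\ge\sum_t\mathbf 1_{G_t}-S/12.$$

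In a good block, at least $S/3$ of the events $G_t$ occur. It follows that $\sum_tP(G_t\cap\mathcal O\mid\mathcal F_t)\ge S/4-S/8$. Write $\pi_t=P(t+1\text{ is a peak}\mid\mathcal F_t)$. Proposition 7 gives $\sum_t\pi_t\ge N^{0.0005}/8$.

Since $(1-\pi)e^\pi\le1$, the product $\prod_te^{\pi_t}\mathbf 1[t+1\text{ is not a peak}]$ has expectation at most $1$. So the probability that $\sum_t\pi_t\ge N^{0.0005}/8$ and no peak occurs is at most $\exp(-N^{0.0005}/8)$.

**Second step: close encounters in the first half.** Condition on $\mathcal F_{n+1}$. This determines the regular times up to $n$ and whether (3) and (4) hold. We assume that both do.

Let $J$ be the set of regular times in the first half of a good block, so $|J|\ge7S/8$. Consider

$$H=\{x:\ \alpha(x)\le\xi,\text{ and }\beta_r(x)>b\sqrt{0.73}-\xi\text{ for some }r\in J\}.$$

Under $\gamma$, the function $\alpha$ has mean $0$ and variance $1/\ln N$. Together with Lemma 5, this gives $\gamma(H)=1-o(1)$. By (3), also $\gamma(H\mid K_{n+1})=1-o(1)$. The late points are an independent sample from $\gamma(\cdot\mid K_{n+1})$. Hence at least half of them lie in $H$, except with probability $e^{-\Omega(N)}$.

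For each $x\in H$, there is a time $r\in J$ with

$$\ell_r(x)<-\tfrac23b+b\big(1-\sqrt{0.73}\big)+3\xi<h,$$

because $b(1-\sqrt{0.73})<0.16813$. So the interval from the beginning of the block to a peak in its second half is a flush. ∎

*Proof of Lemma 5.* Keep $m=N^{\sigma-o(1)}$ times of $J$ which are at least $\ln N$ apart. Under $\gamma$, the corresponding $\beta_t$ are centered and jointly Gaussian. By (4), they have variance $(b^2+o(1))/(2\ln N)$ and correlations at most some $\rho=o(1)$, $\rho\ge0$.

Slepian's inequality (Slepian, 1962) says that for centered, jointly Gaussian variables of variance $1$, the probability that all are at most $u$ does not decrease when the correlations are increased. The measure in question is therefore at most

$$P\Big(\sqrt\rho\,g_0+\sqrt{1-\rho}\,\max_{1\le i\le m}g_i\le\big(\sqrt\sigma-\zeta/b+o(1)\big)\sqrt{2\ln N}\Big),$$

where the $g_i$ are independent standard normal variables. This tends to $0$, since $\max_ig_i/\sqrt{2\ln m}\to1$ in probability. ∎

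*Proof of Proposition 6.* We consider the times in $[N/5,n]$ and work on the events (3) and (4).

First, $\gamma\{|\alpha|>\xi/4\}=O(1/\ln N)$ by Chebyshev's inequality. By Hoeffding's inequality, very likely only $o(N)$ input points have $|\alpha|>\xi/4$.

Second, the conditions $|c_t|\le6$ and $\gamma(K_t)\ge\frac15$ are $\mathcal F_t$-measurable. When they hold, a union bound gives

$$P\big(\beta_t(z_t)>b+\xi\mid\mathcal F_t\big)\le5N\,\gamma\{\beta_t>b+\xi\}\le5N^{1-(b+\xi)^2/b^2+o(1)}=o(1).$$

By Azuma's inequality, very likely $\beta_t(z_t)>b+\xi$ happens only $o(N)$ times.

Third, let $J$ be the set of times with $|\alpha(z_t)|\le\xi/4$ and $\beta_t(z_t)<b-\xi$. Every $x\in K_{n+1}$ has $\ell_t(x)>\ell_t(z_t)$. If also $\alpha(x)\le\xi/4$, then $\beta_t(x)<b-\xi/2$ for all $t\in J$. These $x$ form a set of measure at least $\frac15-o(1)$. Lemma 5 with $\sigma=1$ shows that $|J|<N/\ln N$.

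Hence all but $o(N)$ times satisfy $|\alpha(z_t)|\le\xi/4$ and $|\beta_t(z_t)-b|\le\xi$. Finally, expanding $|w_{t+1}|^2$ gives

$$c_{t+1}=\tfrac14\big(c_t+\alpha(z_t)+\beta_t(z_t)\big).$$

If the ten times before $t\ge N/4$ satisfy both bounds, then $|c_t-b/3|\le7\cdot4^{-10}+\frac13\cdot\frac54\xi<\xi$. ∎

*Proof of Proposition 7.* We turn an ordinary step into a peak by moving one point, and we account for the change in density as in a large deviation lower bound. Fix $\mathcal F_t$. Let $A=0.338$ and $B=0.3385$, and define the affine bijection

$$\varphi(x)=x+\tfrac\kappa2(Ax+3Bw_t).$$

Let $E_i$ be the set of configurations of the unused points for which $G_t\cap\mathcal O$ holds and $z_t=X_i$. In such a configuration, replace $z:=X_i$ by $\varphi(z)=z+v$ and leave the other points in place.

By $\mathcal O$, the following estimates hold uniformly for $2\le s\le t$ and all other unused points $y$:

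$$2\langle v,z\rangle=AU+o(U),\qquad2\langle v,w_s\rangle=3B\,2^{s-t}q_sU+o(U),\qquad\langle v,y\rangle=o(U),\qquad|v|^2=o(U).$$

**First step: the moved point is absorbed at the same time.** The estimates give

$$\ell_s(\varphi(z))-\ell_s(z)=A-3B\,2^{s-t}q_s+o(1).$$

For $s<t$, this is at least $A-\frac34B+o(1)>0$, so $\varphi(z)\in K_t$. For $s=t$, it equals $A-B+o(1)<0$, so $\varphi(z)$ is still the nearest point to $w_t$. In particular, the images of the sets $E_i$ are pairwise disjoint.

**Second step: the next time is a peak.** The center $w_{t+1}=(w_t+z)/2$ moves by $v/2$. Its squared distance to any other unused point $y$ grows by

$$\langle v,w_{t+1}-y\rangle+\tfrac14|v|^2=\tfrac14(A+B)U+o(U).$$

The time $t+1$ was regular, so all these points had level at least $-\frac23b-3\xi$. Since $\frac14(A+B)-3\xi=0.168825$, they now have level above $h$.

**Third step: the change in probability.** Both $z$ and $\varphi(z)$ lie in $K_t$. The ratio of the new and the old density, multiplied by the Jacobian of $\varphi$, therefore has the logarithm

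$$D\ln(1+A\kappa/2)-\langle v,z\rangle-\tfrac12|v|^2.$$

Write $\alpha=\alpha(z)$ and $\beta=\beta_t(z)$. Using $\kappa^2D=\kappa U=2\ln N$, we find

$$
\begin{aligned}
D\ln(1+A\kappa/2)&=\tfrac12AU-\big(\tfrac14A^2+o(1)\big)\ln N,\\
\langle v,z\rangle&=\tfrac12AU+\big(A\alpha+\tfrac32B\beta\big)\ln N,\\
\tfrac12|v|^2&=\big(\tfrac14A^2+\tfrac34B^2+o(1)\big)\ln N.
\end{aligned}
$$

The logarithm thus equals $-\big(\frac12A^2+A\alpha+\frac32B\beta+\frac34B^2+o(1)\big)\ln N$. With $\alpha\le\xi$ and $\beta\le b+\xi$, the bracket is at most $0.72945+o(1)$.

By the change of variables formula, the image of $E_i$ has conditional probability at least $N^{-0.7295}P(E_i\mid\mathcal F_t)$. Summing over $i$ proves the proposition and completes the proof of Theorem 4. ∎

## 4 Worst-case performance

**Theorem 8.** *In both schemes, every input of $N$ points in $\mathbb R^D$ has $R=O(N\min\{N,5^D\})$. There is a constant $c>0$ such that for all large $N$ and $D$, some input has $R=\Omega(N\min\{N,2^{cD}\})$.*

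For $D=o(\ln N)$, the run-time is thus $N^{2+o(1)}$ on every input. Together with Theorem 4, this locates the onset of the polynomial slowdown on Gaussian noise at dimensions of order $\ln N$.

Packing arguments for these schemes go back to Day and Edelsbrunner (1984). They obtain quadratic time in fixed dimension for an algorithm which stores true nearest neighbors. Their argument does not carry over to neighbors of higher index, as Example 10 will show. The first step below is a form of an observation by Bateni et al. (2024), and a division into scales is also used by Bateni et al. (2025).

*Proof of the upper bound.* A node is recalculated at most once per iteration, so $R\le N^2$.

Let $M_t=\max_{s\le t}\delta_s>0$. For $j\in\mathbb Z$, *epoch $j$* consists of the iterations with $2^{j-1}<M_t\le2^j$. We use the volume bound that a ball of radius $r$ contains at most $(1+2r/r')^D$ points which are pairwise at least $r'$ apart.

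**First step: separation.** In iteration $t$, all active nodes except the newest are pairwise at least $M_t$ apart. This is clear for $t=1$.

Assume it for $t$. If $\delta_t=M_t$, all active nodes are at least $M_t$ apart. If $\delta_t<M_t$, the merge must involve the newest node. Either way, the nodes which survive the iteration are at least $M_t$ apart. They are also at least $\delta_{t+1}$ apart, which completes the induction.

**Second step: recalculations within an epoch.** Whenever $\mathit{key}[x]$ is set, it is the distance to an existing node $y$, which we call the *witness* of $x$. The node $x$ is not recalculated while its witness exists. So if $x$ is recalculated in iteration $t$, its witness $y$ was merged in an iteration $s<t$ in which $x$ was active. Moreover, $|x-y|=\mathit{key}[x]\le\delta_t$. Different recalculations of $x$ have different witnesses.

If $s$ and $t$ lie in the same epoch $j$, charge the recalculation to $y$. All nodes $x$ which charge $y$ are active in iteration $s$ and within distance $2^j$ of $y$. By the first step, there are at most $5^D+1$ of them. This accounts for at most $2N(5^D+1)$ recalculations.

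**Third step: recalculations across epochs.** Every other recalculation is the first one of its node in its epoch. So it suffices to count the pairs $(x,j)$ such that $x$ is recalculated in epoch $j$. At most $4N$ pairs have $x$ merged in epoch $j$ or $j+1$.

For each other pair, $x$ is still active in the first iteration $t_j$ with $\delta_{t_j}>2^{j+1}$. The witness $y$ of the recalculation is within distance $2^j$ of $x$. The node which contains $y$ in iteration $t_j$ is different from $x$, so its distance from $x$ exceeds $2^{j+1}$.

Follow the dendrogram from $y$ up to that node. Regard each edge as the segment from a child's center to its parent's center. Each of these edges has length at most $2^{j+1}$. The edges up to the first exit from the closed ball of radius $2^{j+1}$ around $x$ have total length more than $2^j$. Charge each of them its length divided by $2^j$.

For a fixed edge and fixed $j$, the charging nodes $x$ are within distance $2^{j+1}$ of the start of the edge. They are active in iteration $t_j$, hence more than $2^{j+1}$ apart. So there are at most $3^D$ of them. An edge of length $\lambda>0$ receives at most

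$$3^D\sum_{j:\ 2^{j+1}\ge\lambda}\lambda2^{-j}\le4\cdot3^D$$

in total. There are fewer than $2N$ edges, so $R\le2N(5^D+4\cdot3^D+3)$. ∎

The lower bound comes from an example which also shows that the centroid scheme can be cubic in logarithmic dimension.

**Example 9.** *For $N=4m$, there is a set of $N$ points in dimension $O(\log N)$ with $R\ge m(m-1)$ and $T=\Theta(N^3)$ in both schemes. This remains true if every point is moved by up to $1/500$ of the diameter. If the points are then listed in random order, $T=\Theta(N^3)$ still holds w.h.p.*

*Proof.* Take $3m$ orthonormal vectors $u_i,e_i,f_i$ and the points

$$x_i=15u_i,\qquad y_i^\pm=12e_i\pm10f_i,\qquad v_i=30e_i\qquad(i=1,\dots,m).$$

Joining $y_i^+$ and $y_i^-$ gives $\bar y_i=12e_i$. Joining this with $v_i$ gives $18e_i$ in the centroid scheme and $21e_i$ in the median scheme. The distances between disjoint nodes of these kinds are:

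| Pair | Distance |
|---|---|
| $\bar y_i$ and $v_i$ | $18$ |
| $\bar y_i$ and $x_j$ | $\sqrt{369}=19.20\ldots$ |
| $\bar y_i$ and any other node, except a second midpoint $\bar y_j$ | at least $\sqrt{388}$ |
| $y_i^+$ and $y_i^-$ | $20$ |
| any other pair without a midpoint | at least $\sqrt{424}=20.59\ldots$ |

By the lemma of Johnson and Lindenstrauss (1984), a linear map into dimension $O(\log m)$ preserves the distances between these $O(m)$ centers up to a factor $1\pm10^{-3}$. The diameter of the image is below $50$. After the allowed movement, every distance therefore differs from its original value by at most $0.05+0.2=\frac14$.

Hence the first $2m$ iterations alternate. A pair $y_i^\pm$ is joined, and then $\bar y_i$ is joined with $v_i$, so two midpoints never coexist. While $\bar y_i$ is active, every $x_j$ is within distance $19.46$ of it. The next pair is joined at a distance of at least $19.75$.

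If the $x_j$ have the lowest indices, Lemma 1 gives $m(m-1)$ recalculations, each of which inspects at least $m$ nodes. In a random order, w.h.p. $\Omega(m)$ points $x_j$ are in the lower half of the list and $\Omega(m)$ points $y_i^+$ are in the upper half. The same argument applies to these. ∎

*Proof of the lower bound in Theorem 8.* Let $m=\lfloor\min\{N/4,2^{cD}\}\rfloor$, with $c$ so small that Example 9 fits into $\mathbb R^D$. Place $\lfloor N/(4m)\rfloor$ copies of it far apart, and fill up with isolated points. Each copy goes through its first $2m$ merges as before, possibly interleaved with the other copies. Lemma 1 still gives $m(m-1)$ recalculations per copy. ∎

## 5 Alternative algorithms

Anderberg's algorithm, as described by Müllner (2011, §3.1), keeps the exact nearest neighbor of higher index for each node. It scans again whenever this neighbor is merged and moves away. Müllner obtains the same worst-case bound for it as for the generic algorithm. Theorem 8 and the next example separate the two by a factor of order $N$ in the number of searches, in every fixed dimension.

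**Example 10.** *In both schemes, Anderberg's algorithm takes time $\Theta(N^3)$ on the following list of $N=2m$ real numbers:*
$$3,\ 3^2,\ \dots,\ 3^m,\quad-3^{1-m},\ -3^{2-m},\ \dots,\ -1.$$

*Proof.* For each positive point, the nearest neighbor of higher index is the rightmost negative node. A node formed by the first $j$ negative points has distance less than $3^{j+1-m}$ from the next one, and all other gaps are larger. So each of the first $m-1$ iterations merges the rightmost negative node and moves it to the left. This causes $m$ scans per iteration. In the first $m/2$ iterations, each scan inspects at least $m/2$ nodes. ∎

Müllner (2011, §6) also describes a variant of the generic algorithm, intended for vector data. It gives each new node an index below all others and omits lines 8 to 10 of Figure 1. It recalculates only if the node with the least key points to a deleted node. He reports that this saves recalculations on some data sets. On our random inputs it saves all of them.

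**Proposition 11.** *On the inputs of Theorems 3 and 4, w.h.p. the variant performs no recalculation and takes time $\Theta(N^2)$.*

*Proof.* In the first iteration, all keys are exact. Afterwards, the finite keys of the singletons remain distances between input points. We saw from (2) that these exceed every distance from $w_t$ to a singleton. So the least key always belongs to $w_t$, and it has just been computed. ∎

Guarantees for all inputs are given by the priority queues of Day and Edelsbrunner (1984), with time $O(N^2\log N)$, and by two structures of Eppstein (2000). His quadtree takes time $O(N^2)$ with quadratic extra memory. His conga line takes $O(N^2\log^2N)$ distance evaluations with linear extra memory.

## 6 Conclusion

The bound $O(N^3)$ for the generic algorithm is attained in both schemes for which it is recommended, and it is attained by Gaussian mixtures. Postponed searches give $O(N)$ recalculations in every fixed dimension, but this protection ends at dimensions of order $\log N$. Beyond that, the median scheme is superquadratic even on a single Gaussian. For the high-dimensional data studied here, Müllner's variant is the better choice, also when the input is a distance array.

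Two questions remain open. We do not claim that the exponent $2.27$ is exact, and we have no matching upper bound for a single Gaussian. We also do not know how far the dimension $N^5$ in Theorem 3(b) can be lowered.
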